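# Exact Convex Phaseless SAR Imaging of Speckled Scenes Near the Pixel-Spacing Limit λR/L

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive synthetic aperture radar (SAR) that records only intensities at one receiver needs neither a reference channel nor phase synchronization. The existing guarantee for low-rank matrix recovery (LRMR) in this setting is asymptotic in the center frequency, and the method has failed in simulations at realistic frequencies.

We give a finite-frequency guarantee and a nearly matching converse. The scene consists of $N$ point scatterers on a flat square grid of side $L$. Their phases are independent and uniform, and their amplitudes are arbitrary subject to a peak-to-average power ratio $N^{o(1)}$. The scene is observed under the Born approximation, with a known flat spectrum, from a fixed nondegenerate path at range $R$. Let $\lambda$ be the wavelength and $\ell$ the range resolution length. Suppose that the pixel spacing exceeds $\max\{\lambda R/L,\lambda^{1/4}\ell^{3/4}\}$, and that $R$ exceeds $L$, by a specified factor $N^{o(1)}$. Then, with high probability, convex LRMR is exact and stable, and $N^{1+o(1)}$ randomly chosen samples suffice. Conversely, at any fixed level of adversarial noise, no method can reliably assign the scatterers to their pixels if the spacing is below a constant multiple of $\lambda R/L$. For small scenes with $R/L\ge(\ell/\lambda)^{3/4}$, the critical spacing is therefore $\lambda R/L$ up to a factor $N^{o(1)}$.

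## I. Introduction

Passive SAR forms images from the echoes of transmitters that it does not control. Correlating the signals of two receivers removes the unknown phase of the waveform and gives data that are linear in the *Kronecker scene* $\rho\rho^H$, where $\rho$ is the reflectivity. Imaging then becomes a convex LRMR problem [2]. When the receivers coincide, the data are intensities, and one unsynchronized platform is enough.

Mason and Yazıcı [1] analyze both cases as the center frequency tends to infinity on a fixed grid, following the work of Chai, Moscoso and Papanicolaou on arrays [3]. They propose a spacing condition on the scale of the wavelength. Their simulations succeed with two receivers, but with one receiver they give blurred solutions of rank 16 and 19. This leaves open when a single receiver works at a finite frequency.

General phase retrieval theory does not settle the question. Convex lifting is exact with nearly linearly many Gaussian measurements [4]–[6] or randomly masked Fourier measurements [7]. There are also guarantees for spherical designs [8], specially constructed frames [9] and controlled illuminations [10]. A passive radar can arrange none of these. The deterministic condition in [11] must hold for every signal, which for SAR requires order $N^2$ samples (Section VI). The results of [12] and [13] use cross-correlations. Near-field propagation gives uniqueness in holography [14], but there a known reference wave is present.

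In this paper, we show that the curvature of the scattered wavefronts can do the work of a random mask. It does so once the pixel spacing exceeds $\lambda R/L$, the size of a speckle grain at the receiver [15]. Theorem 4 proves exact and stable recovery of random-phase scenes slightly above this spacing, under conditions on the geometry, bandwidth and amplitudes. Theorem 5 proves that stable recovery is impossible below it. To our knowledge, this is the first exact recovery guarantee for phaseless SAR with a nearly linear number of samples.

The main new step is a large sieve inequality for products of spherical waves (Lemma 3), which replaces the restricted isometry property. We combine it with several known ideas:

- placing the randomness in the signal when the operator is deterministic [16];
- bounding matrix chaoses by tensor flattenings [17], [18];
- building a dual certificate iteratively [19], [20];
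- using positivity in place of trace minimization [5], [6].

The steps of our iteration are not independent, so we control them by differentiating with respect to the phases of the scene.

Section II describes the model, and Section III gives a general recovery criterion. Section IV verifies the criterion for SAR, and Section V gives the converse. Sections VI and VII discuss the results and conclude. The proofs are in the appendices.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $\omega_c$, $B$ | Center frequency and bandwidth, with $B\le\omega_c$ |
| $\lambda=2\pi c_0/\omega_c$ | Wavelength |
| $\ell=2\pi c_0/B$ | Range resolution length |
| $\Delta$, $N=n^2$, $L=n\Delta$ | Pixel spacing, number of pixels, scene size |
| $R\gamma(s)$, $\mathbf y$ | Receiver path and transmitter location |
| $\kappa$ | Peak-to-average power ratio of the scene |
| $\mu$ | Sampling measure |

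Throughout, $N\ge16$. We write $\Vert\cdot\Vert$ for the Euclidean or operator norm and $\Vert\cdot\Vert_*$ for the nuclear norm. Positive constants $C,c$ may change from line to line. They depend only on $\gamma$, the transmitter direction and the windows below. In Theorem 1 and its proof they are absolute.

## II. Phaseless Imaging Forward Model

### A. Received Signal Model

The scatterers lie at $\mathbf x_k=(x_k,0)$, $k\in\{1,\dots,n\}^2$, on a square grid of spacing $\Delta$ centered at the origin. The receiver follows $R\gamma(s)$, $s\in[0,1]$, where $\gamma$ is a fixed real-analytic curve of positive altitude. The transmitter location $\mathbf y$ is known, has a fixed direction $\hat{\mathbf y}$, and satisfies $|\mathbf y|\ge R$. For $\mathbf x=(x,0)$, put

$$\phi(x,s)=|\mathbf x-R\gamma(s)|+|\mathbf x-\mathbf y|-|\mathbf y|.$$

The plane-wave limit $|\mathbf y|=\infty$ used in [1] is allowed.

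We make the Born and start-stop approximations, with isotropic antennas and a known flat spectrum. After normalization, the received signal equals $f=a^H\rho$ up to a unimodular factor, where

$$a_k(\omega,s)=\frac{R|\gamma(s)|}{|\mathbf x_k-R\gamma(s)|}\,\mathrm e^{\mathrm i\omega\phi(x_k,s)/c_0}. \tag{1}$$

The spreading from the transmitter is absorbed into $\rho$.

Let $w(s)$ and $w_y$ be the horizontal parts of $\gamma(s)/|\gamma(s)|$ and $\hat{\mathbf y}$. Define

$$v(s)=w(s)+w_y,\qquad Q(s)=\frac{I-w(s)w(s)^T}{|\gamma(s)|}.$$

**Definition 1 (Admissible geometry).** The geometry is admissible if $\det(v,\dot v)$ and $\det(\dot v,\ddot v)$ do not vanish on $[0,1]$, and $s\mapsto r^TQ(s)r'$ is nonconstant for all nonzero $r,r'\in\mathbb R^2$.

Section VI checks this for circular and straight paths.

### B. Model for Auto-Correlated Measurements

The data are $d=|f|^2$, so phase errors common to all pixels have no effect. We have $d=\mathcal F[\rho\rho^H]$, where the forward map and its adjoint are

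$$\mathcal F[X]=a^HXa,\qquad \mathcal F^H[\xi]=\int\xi\,aa^H\,d\mu .$$

**Definition 2 (Speckled scene).** A speckled scene has entries $\rho_k=\sigma_k\mathrm e^{\mathrm i\vartheta_k}$, where the $\sigma_k\ge0$ are arbitrary and the $\vartheta_k$ are independent and uniform. We normalize $\sum_k\sigma_k^2=1$ and set $\kappa=N\max_k\sigma_k^2$.

Both the amplitudes and the phases are unknown. No sparsity is assumed.

### C. Discretized Model

Fix smooth probability densities $\chi_1$ and $\chi_2$, compactly supported in $(-\frac12,\frac12)$ and $(0,1)$, respectively. Let $\mu_0$ have density $B^{-1}\chi_1((\omega-\omega_c)/B)\chi_2(s)$. The probability measure $\mu$ may be any of the following.

- **Continuous data:** $\mu=\mu_0$.
- **Uniform samples:** an equispaced $M_1\times M_2$ grid in $(\omega,s)$, with weights proportional to this density, where $M_1\ge C\max\{n,L/\ell\}$ and $M_2\ge CL/\lambda$.
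- **Random samples:** the empirical measure of $M\ge GN$ independent draws from $\mu_0$, independent of the scene. Here $G$ is the margin in (6) below.

## III. LRMR based Image Reconstruction

### A. Optimization based Imaging

For $0\le\eta\le1$, we study the convex problem

$$\mathrm P_\eta:\quad\text{find }X\succeq0\quad\text{s.t.}\quad\Vert\mathcal F[X]-d\Vert_{L^2(\mu)}\le\eta .$$

Our bounds hold for every feasible point. They therefore cover the trace minimization problems of [1]. They also cover least squares over the positive semi-definite cone when the noise has norm at most $\eta/2$.

### B. Recovery Guarantees

The *Bessel bound* of a finite family in $L^2(\mu)$ is the operator norm of its Gram matrix. Put $S=\int aa^Hd\mu$ and $b_{ij}=a_i\bar a_j-\delta_{ij}$.

**Definition 3 (Regular system).** Let $1/N\le\epsilon\le1/2$. A $\mathbb C^N$-valued function $a$ on a probability space is $\epsilon$-regular if:

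1. $\big||a_k|^2-1\big|\le\epsilon$ everywhere, for all $k$;
2. $\Vert S-I\Vert\le\epsilon$;
3. the families $\{b_{ij}\}_{i,j}$ and $\{a_ia_j\}_{i,j}$ have Bessel bounds at most $\epsilon N$.

The first two conditions already give Bessel bounds of order $N$. The third asks only for a gain of $\epsilon$ over this, which is much weaker than near-orthogonality of the $N^2$ products.

**Theorem 1.** *Let $a$ be $\epsilon$-regular and let $\rho$ be speckled. With probability at least $1-3N^{-2}$, for all $\eta\in[0,1]$, every solution of $\mathrm P_\eta$ satisfies*

$$\Vert X-\rho\rho^H\Vert_*\le C\big(\eta+\kappa\sqrt\epsilon\,\log N\big)^{1/2}. \tag{2}$$

*If in addition*

$$\log(1/\epsilon)\ge C\sqrt{\log N\cdot\log(\kappa\log N)}, \tag{3}$$

*then the right side of (2) can be replaced by $C\sqrt\eta$.*

*Proof.* See Appendix B.

## IV. Performance Guarantees for Phaseless Passive SAR Imaging

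As in [1], we start from the kernel of the lifted normal operator,

$$K_{ijkl}=\int a_i\bar a_j\bar a_ka_l\,d\mu. \tag{4}$$

Its size is governed by the integer vectors

$$r=j-i,\qquad r'=k-i,\qquad u=i+l-j-k. \tag{5}$$

When $u=0$, the four pixels form a parallelogram and the linear part of the phase cancels. Only wavefront curvature can make these entries small.

We assume that, for some margin $G$,

$$\Delta\ge G\,\frac{\lambda R}{L},\qquad \Delta\ge G\,\lambda^{1/4}\ell^{3/4},\qquad R\ge GL,\qquad n\ge G. \tag{6}$$

**Lemma 2.** *Let the geometry be admissible, let $\mu=\mu_0$, and suppose (6) holds with $G\ge C$. Put $\beta=\Delta^2/(\lambda R)$. There are $c_1>0$ and an integer $m_0\ge2$, depending only on the geometry, such that:*

*(a) If $u\ne0$ and $\Delta|r||r'|\le c_1R$, then $|K_{ijkl}|\le\varepsilon(u)$, for a function $\varepsilon$ with $\sum_{u\ne0}\varepsilon(u)\le CG^{-2}$. Also $|S_{li}|\le\varepsilon(l-i)$ for $l\neq i$.*

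*(b) If $u=0$ and $r,r'\ne0$, then $|K_{ijkl}|\le C(\beta|r||r'|)^{-1/m_0}$.*

*Proof.* See Appendix C-A.

Condition (6) allows $\beta$ to be as small as $G/n$, so many off-diagonal entries of $K$ can be close to one. Summing their absolute values is not enough. Instead, we sort pairs of pixels by length, and group each pair with a few translates that are just far enough away to decorrelate from it.

**Lemma 3.** *For an admissible geometry there is $\delta>0$ with the following property. If (6) holds with $G\ge(\log N)^C$, then (1) is $\epsilon$-regular with*

$$\epsilon=CG^{-\delta}\log N$$

*for each sampling scheme of Section II-C. For random samples this holds with probability at least $1-N^{-2}$.*

*Proof.* See Appendix C-B.

Together with Theorem 1, this gives the main result.

**Theorem 4.** *Let the geometry be admissible, let $\rho$ be speckled, let $\mu$ be any scheme of Section II-C, and suppose (6) holds. With probability at least $1-1/N$, the following statements hold for all $\eta\in[0,1]$ and every solution $X$ of $\mathrm P_\eta$.*

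*(a) If $G\ge(\kappa\log N)^C$, then $\Vert X-\rho\rho^H\Vert_*\le C(\sqrt\eta+G^{-c})$.*

*(b) If $G\ge\exp\big(C\sqrt{\log N\cdot\log(\kappa\log N)}\big)$, then*

$$\Vert X-\rho\rho^H\Vert_*\le C\sqrt\eta .$$

*In case (b), $\rho\rho^H$ is therefore the only positive semi-definite matrix that fits the noiseless data.*

*Proof.* See Appendix C-C.

If $\kappa=N^{o(1)}$, part (b) allows $G=N^{o(1)}$ and hence $M=N^{1+o(1)}$ random samples. Entirely deterministic sampling can reach the same count. For example, take $\Delta=\ell=G^4\lambda$ and $R=G^3L$. Then (6) holds for $n\ge G$, and the uniform grid needs only $CG^4N$ points.

## V. A Lower Bound on the Pixel Spacing

For $\nu\in\mathbb Z^2$, define the shifted scene by $\rho^\nu_{k+\nu}=\rho_k$, whenever the shifted support stays in the grid. The next result does not require admissibility.

**Theorem 5.** *Let $\lambda\le L\le cR$, and let $\mu$ be any fixed probability measure on the band and aperture.*

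*(a) If the support of a speckled scene has diameter at most $L_0$, where $L_0\ge\lambda$, then*

$$\Big(\mathbb E\,\big\Vert\mathcal F[\rho^\nu(\rho^\nu)^H]-\mathcal F[\rho\rho^H]\big\Vert_{L^2(\mu)}^2\Big)^{1/2}\le C\,\frac{L_0\Delta|\nu|}{\lambda R}. \tag{7}$$

*(b) Suppose $\Delta\le c\,\eta\,\lambda R/L$. For every estimator of the intensity image $(\sigma_k^2)$, there is a speckled scene with $\kappa\le3$, and scene-dependent noise of norm at most $\eta$, for which the $\ell^1$ error is at least $1$ with probability at least $3/8$.*

*Proof.* See Appendix D.

The nuclear norm dominates the $\ell^1$ norm of the diagonal. Part (b) therefore rules out the conclusion of Theorem 4(b), for any method, once $\Delta$ is a sufficiently small constant multiple of $\lambda R/L$.

## VI. Discussion

**Sharpness.** If $R/L\ge(\omega_c/B)^{3/4}$, the first condition in (6) implies the second. For small scenes, Theorems 4 and 5 then match up to the margin $G$. When $\kappa$ is polylogarithmic, this margin is polylogarithmic for vanishing error and $\exp(C\sqrt{\log N\log\log N})$ for exact recovery. The spacing can be far below the range resolution $\ell$ if $\omega_c/B$ is much larger than both $GR/L$ and $G^4$.

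**Admissible paths.** On a horizontal circle around the scene, $w$ traces a circle. The function $r^TQr'$ is a constant plus a nonzero second harmonic of the azimuth.

On a line $\gamma=(s,\gamma_2,\gamma_3)$ with $\gamma_2\ne0$, $w$ traces an ellipse, and

$$|\gamma|^3\,r^TQr'=r_1r_1'(\gamma_2^2+\gamma_3^2)+r_2r_2'(s^2+\gamma_3^2)-s\gamma_2(r_1r_2'+r_2r_1').$$

Since $r^TQr'$ is analytic and tends to zero as $s\to\infty$, it is constant only if this polynomial vanishes. That forces $r=0$ or $r'=0$.

In both cases $\det(\dot v,\ddot v)\ne0$, and $\det(v,\dot v)$ has isolated zeros. Every compact arc avoiding those zeros is admissible. This includes the arc flown by the first receiver in [1].

**Relation to the earlier analysis.** The wavelength-scale condition of [1] does not carry over to phaseless data. For four pixels forming a unit square, the phase in (4) is $O(\Delta^2/\lambda R)$, which can be small even when $\Delta\gg\lambda$. This does not contradict recovery in the limit $\omega_c\to\infty$.

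By (7), mixtures of nearby translates of $\rho\rho^H$ nearly fit the data. Such mixtures have the correct trace, higher rank and a blurred diagonal. In the simulations of [1], $\Delta=10$ m, while $\lambda R/L$ is about $31$ m and $12$ m at the two frequencies. The reported failures are consistent with this mechanism. The comparison is qualitative, since that phantom is not speckled.

**Restrictions on the scene.** Some restriction is necessary. Applying (7) to two adjacent scatterers shows that stability for all scenes requires $\Delta\ge c\sqrt{\lambda R}$. Also, if $\mu$ has $M$ atoms, take $x=a/\Vert a\Vert$ at the heaviest one. Then $\int|a^Hx|^4d\mu\ge cN^2/M$, so an $L^2$ restricted isometry over all rank-one matrices requires $M\ge cN^2$. The same obstruction is noted for Gaussian measurements in [4].

**Limitations.** The constants are not optimized for practical scene sizes, and the scatterers lie exactly on the grid. We do not claim that the bandwidth condition or the rate $\sqrt\eta$ is sharp. Theorem 5 concerns stable recovery of absolute positions. It does not exclude noiseless recovery, or recovery up to translation, at finer spacings.

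## VII. Conclusion

For small speckled scenes with well-spread amplitudes, an admissible path and sufficient bandwidth, one receiver's intensities determine the Kronecker scene through a convex program. A nearly linear number of samples suffices, and the critical pixel spacing is $\lambda R/L$ up to a subpolynomial factor. Whether a polylogarithmic margin already gives exact recovery is not settled here.

## Appendix A. Standard Estimates

**Oscillatory integrals** [21, Ch. VIII]. Let $\Theta$ be real and bounded in $C^{m+1}[0,1]$, let $\psi\in C_c^\infty(0,1)$, and let $t>0$. Then

$$\Big|\int\mathrm e^{\mathrm it\Theta}\psi\,ds\Big|\le
\begin{cases}Ct^{-1/m}\Vert\psi\Vert_{C^1}&\text{if }\sum_{j=1}^m|\Theta^{(j)}|\ge c,\\
Ct^{-m}\Vert\psi\Vert_{C^m}&\text{if }|\dot\Theta|\ge c\text{ on }\operatorname{supp}\psi.\end{cases} \tag{8}$$

The constant depends only on $m$, $c$ and the bound on $\Theta$.

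**A moment inequality.** Write $\Vert F\Vert_p=(\mathbb E\Vert F\Vert^p)^{1/p}$. For a smooth matrix-valued function of a standard Gaussian vector $g$, Pisier's inequality [22, Thm. 2.2] gives

$$\Vert F-\mathbb EF\Vert_p\le\tfrac\pi2\Big\Vert\sum_kg'_k\,\partial_kF(g)\Big\Vert_p,$$

where $g'$ is an independent copy of $g$. For fixed $d_1\times d_2$ matrices $A_k$, integrating the tail bound in [23, Thm. 1.5] gives

$$\Big\Vert\sum_k g_k'A_k\Big\Vert_p\le C\sqrt{p+\log(d_1+d_2)}\;\big(\Vert\mathrm{Row}(A_k)\Vert+\Vert\mathrm{Col}(A_k)\Vert\big).$$

Here Row and Col arrange the $A_k$ in a block row and a block column.

A uniform phase is a smooth Lipschitz function of a Gaussian variable. Hence, for a smooth function $F(\vartheta)$ of the phases with at most $N^2$ rows and columns, and for $p\ge\log N$,

$$\Vert F-\mathbb EF\Vert_p\le C\sqrt p\,\big(\Vert\mathrm{Row}(\partial_kF)\Vert_p+\Vert\mathrm{Col}(\partial_kF)\Vert_p\big). \tag{9}$$

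For scalar $F$, both terms equal $\Vert\nabla F\Vert_p$.

**Matrix Chernoff bound** [23, Thm. 1.1]. Let $Z$ be a sum of independent positive semi-definite $D\times D$ matrices of norm at most $T$. Suppose $m_-I\preceq\mathbb EZ\preceq m_+I$ and $0<t\le1$. Then

$$\begin{aligned}\mathbb P\{\lambda_{\max}(Z)\ge(1+t)m_+\}&\le D\mathrm e^{-t^2m_+/(3T)},\\ \mathbb P\{\lambda_{\min}(Z)\le(1-t)m_-\}&\le D\mathrm e^{-t^2m_-/(2T)}.\end{aligned} \tag{10}$$

## Appendix B. Proof of Theorem 1

For a quantity that also depends on the sample point, $\Vert\cdot\Vert_p$ is taken jointly over the phases and $\mu$. Put $P=I-\rho\rho^H$.

### A. Flattenings of the Kernel

Let $E_{ijkl}=K_{ijkl}-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}$. Splitting the four indices into two nonempty groups turns $E$ into a matrix, called a flattening. We claim that

$$\text{every flattening of }E\text{ has norm at most }C\sqrt\epsilon\,N. \tag{11}$$

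The tensor is symmetric under $i\leftrightarrow l$ and under $j\leftrightarrow k$, and $\bar E_{ijkl}=E_{jilk}$. It is therefore enough to treat three splits.

For $(il\,|\,jk)$, $E$ is the Gram matrix of $\{a_ia_l\}$ minus two permutation matrices. Its norm is at most $\epsilon N+2$.

For $(ij\,|\,kl)$, write

$$E_{ijkl}=\int b_{ij}\bar b_{kl}\,d\mu+(S-I)_{ij}\delta_{kl}+\delta_{ij}\overline{(S-I)_{kl}}-\delta_{ik}\delta_{jl}.$$

Since $\Vert S-I\Vert_F\le\epsilon\sqrt N$, the norm is at most $3\epsilon N+1$.

For $(i\,|\,jkl)$, write

$$E_{ijkl}=\int a_i\bar a_j\bar b_{kl}\,d\mu+(S-I)_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}.$$

Each of the last two terms has norm at most $\sqrt N$. For a unit vector $g$, the Bessel bound gives

$$\sum_{j,k,l}\Big|\int(g^Ta)\bar a_j\bar b_{kl}\,d\mu\Big|^2\le\epsilon N\sum_j\int|g^Ta|^2|a_j|^2d\mu\le3\epsilon N^2.$$

As $\epsilon\ge1/N$, this proves (11).

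### B. Concentration

Define

$$W_1=\int|f|^2aa^Hd\mu-I-\rho\rho^H,\qquad W_2=\int f^2aa^Td\mu-2\rho\rho^T,$$

and set $\zeta=\Vert W_1\Vert+\Vert W_2\Vert+2\Vert S-I\Vert$. In coordinates,

$$(W_1)_{ij}=\sum_{k,l}E_{ijkl}\rho_k\bar\rho_l,\qquad (W_2)_{il}=\sum_{j,k}E_{ijkl}\rho_j\rho_k. \tag{12}$$

We have $\mathbb EW_2=0$ and

$$\mathbb EW_1=\int\Big(\sum_k\sigma_k^2|a_k|^2\Big)aa^Hd\mu-I-\operatorname{diag}(\sigma_k^2),$$

so $\Vert\mathbb EW_1\Vert\le3\epsilon+\kappa/N$.

Apply (9) to $W_1$ and $W_2$, using $\partial_k\rho_k=\mathrm i\rho_k$. Each block row or column of derivatives is a sum of two terms. Each term is the product of a diagonal matrix of norm at most $\sqrt{\kappa/N}$ and a matrix obtained by contracting one index of $E$ with $\rho$ or $\bar\rho$.

The contracted matrix has mean zero. Its own block row and column of derivatives are flattenings of $E$ multiplied by another such diagonal matrix. A second application of (9), together with (11), gives

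$$\Vert\zeta\Vert_p\le Cp\,\kappa\sqrt\epsilon\qquad(p\ge\log N). \tag{13}$$

### C. From a Certificate to Recovery

Let $X$ solve $\mathrm P_\eta$. Integrating the data misfit gives

$$|\operatorname{Tr}[S(X-\rho\rho^H)]|\le\eta, \tag{14}$$

and hence $\operatorname{Tr}X\le5$.

Suppose that a real function $\xi$ and $Y=\mathcal F^H[\xi]$ satisfy, for some $\zeta_0\in[0,1]$,

$$\Vert\xi\Vert_{L^2(\mu)}\le C,\qquad Y\succeq\tfrac12P-\zeta_0I,\qquad\rho^HY\rho\le\zeta_0. \tag{15}$$

Then $\operatorname{Tr}[YX]\le\zeta_0+C\eta$, so $t:=\operatorname{Tr}[PX]\le C(\eta+\zeta_0)$. Put $\alpha=\rho^HX\rho$. Positivity gives $\Vert PX\rho\Vert^2\le\alpha t$, and therefore

$$\Vert X-\alpha\rho\rho^H\Vert_*\le t+2\sqrt{\alpha t}.$$

By (14), $|\alpha-1|\le2\eta+3\Vert X-\alpha\rho\rho^H\Vert_*$. Thus

$$\Vert X-\rho\rho^H\Vert_*\le C\sqrt{\eta+\zeta_0}. \tag{16}$$

Now take $\xi_0=2-|f|^2$. We have

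$$\mathcal F^H[\xi_0]=P+2(S-I)-W_1,\qquad\int|f|^4d\mu\le2+\zeta. \tag{17}$$

So (15) holds with $\zeta_0=\zeta$ whenever $\zeta\le1$. If $\zeta>1$, the bound (16) with $\zeta_0=\zeta$ follows from $\operatorname{Tr}X\le5$. By (13) with $p=2\log N$ and Markov's inequality, (2) holds with probability at least $1-N^{-2}$.

### D. Correcting the Certificate

Starting from $\xi_0$, define

$$e_j=\mathcal F^H[\xi_j]\rho,\qquad h_j=(I-\tfrac34\rho\rho^H)e_j,\qquad\xi_{j+1}=\xi_j-2\operatorname{Re}(\bar f\,a^Hh_j).$$

Each $\xi_j$ is real, so $\rho^He_j$ and $\rho^Hh_j$ are real. It follows that

$$\mathcal F^H[2\operatorname{Re}(\bar f\,a^Hh_j)]\rho=(I+3\rho\rho^H)h_j+W_1h_j+W_2\bar h_j.$$

Since $(I+3\rho\rho^H)h_j=e_j$, we obtain

$$e_0=(2(S-I)-W_1)\rho,\qquad e_{j+1}=-W_1h_j-W_2\bar h_j. \tag{18}$$

In particular, $\Vert h_j\Vert\le\Vert e_j\Vert\le\zeta^{j+1}$.

We must also show that the corrections change $\mathcal F^H[\xi_0]$ little in operator norm. For any function $\psi$ and any $p\ge\log N$,

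$$\Big\Vert\int\psi\,aa^Hd\mu\Big\Vert+\Big\Vert\int\psi\,aa^Td\mu\Big\Vert\le C\Vert\psi\Vert_{L^p(\mu)}. \tag{19}$$

Indeed, for a unit vector $g$, the function $|a^Hg|^2$ has $L^1$ norm at most $2$ and supremum at most $2N$. Its $L^{p/(p-1)}$ norm is thus at most $2N^{1/p}\le2\mathrm e$. The Cauchy–Schwarz and Hölder inequalities give (19). It remains to bound high moments of $f\,a^Hh_j$.

### E. Moments of the Corrections

For a vector function $h(\vartheta)$, let $\Lambda(h)=\sqrt N\sup\Vert\dot h\Vert$. The dot denotes a directional derivative in $\vartheta$, and the supremum is over real unit directions. In each such direction, $\Vert\dot\rho\Vert\le\sqrt{\kappa/N}$.

Multiplying $\rho$ by a unimodular scalar multiplies each $h_j$ by the same scalar. Hence $\mathbb Eh_j=0$. Apply (9) at each sample point, use $\Vert a\Vert^2\le2N$, and integrate over $\mu$. For $p\ge\log N$ this gives

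$$\Vert a^Hh_j\Vert_p\le C\sqrt p\,\Vert\Lambda(h_j)\Vert_p,\qquad\Vert f\Vert_p\le C\sqrt p, \tag{20}$$

where the second bound uses $|\nabla f|^2\le2$.

By (12) and the symmetry $j\leftrightarrow k$, we have $\dot W_1\rho=W_1\dot\rho+W_2\dot{\bar\rho}$. Thus $\Vert\dot e_0\Vert\le2\zeta\Vert\dot\rho\Vert$, and

$$\Lambda(h_0)\le4\sqrt\kappa\,\zeta. \tag{21}$$

For any vector $h$,

$$\dot W_1h=\Big(\int\bar f(a^Hh)\,aa^Hd\mu\Big)\dot\rho+\Big(\int f(a^Hh)\,aa^Td\mu\Big)\dot{\bar\rho}-(\dot\rho\rho^H+\rho\dot\rho^H)h,$$

$$\dot W_2\bar h=2\Big(\int f\,\overline{a^Hh}\;aa^Hd\mu\Big)\dot\rho-2(\dot\rho\rho^T+\rho\dot\rho^T)\bar h.$$

Differentiating (18) and the definition of $h_{j+1}$, and using (19), we get

$$\Lambda(h_{j+1})\le\zeta\Lambda(h_j)+C\sqrt\kappa\,\Big(\Vert f\,a^Hh_j\Vert_{L^p(\mu)}+(1+\zeta)\Vert h_j\Vert\Big). \tag{22}$$

Also $\Vert h_j\Vert\le\sqrt2\,\Vert a^Hh_j\Vert_{L^2(\mu)}$.

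Set $q=6\log^2N$ and $\tau=Cq\kappa\sqrt\epsilon$, so that $\Vert\zeta\Vert_q\le\tau$ by (13). Put

$$A=\log(\kappa\log N),\qquad T=\log\frac1{\mathrm e\tau},\qquad j_0=\Big\lceil\frac{2\log N}T\Big\rceil,\qquad p_j=\frac q{j+1}.$$

We have $1\le A\le2\log N$. Thus (3) gives $T\ge C_1\sqrt{A\log N}$, where $C_1$ can be made as large as needed through the constant in (3). In particular $T\ge2$, so $p_j\ge2\log N$ for all $j\le j_0$.

Let $\Lambda_j=\Vert\Lambda(h_j)\Vert_{p_j}$. Since $1/p_{j+1}=1/p_j+1/q$, Hölder's inequality and (20) give

$$\Vert f\,a^Hh_j\Vert_{p_{j+1}}\le Cq\Lambda_j\qquad(j<j_0).$$

Inequality (22) with $p=p_{j+1}$ then gives $\Lambda_{j+1}\le C\sqrt\kappa\,q\Lambda_j$. Starting from (21), we conclude that

$$\sum_{j<j_0}\Vert f\,a^Hh_j\Vert_{2\log N}\le\tau(C\sqrt\kappa\,q)^{j_0}. \tag{23}$$

### F. Completion of the Proof

Let $p=2\log N$. By Markov's inequality, outside an event of probability $2N^{-2}$,

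$$\zeta\le\mathrm e\tau,\qquad\sum_{j<j_0}\Vert f\,a^Hh_j\Vert_{L^p(\mu)}\le\mathrm e\tau(C\sqrt\kappa\,q)^{j_0}.$$

The remaining terms need no cancellation. Since $(\mathrm e\tau)^{j_0}\le N^{-2}$,

$$\sum_{j\ge j_0}\sup|f\,a^Hh_j|\le2N\sum_{j\ge j_0}\zeta^{j+1}\le C\tau/N.$$

Hence $\xi_j$ converges uniformly to a real function $\xi$, and

$$\Vert\xi-\xi_0\Vert_{L^p(\mu)}\le C\exp\Big(-T+CA\Big(1+\frac{2\log N}T\Big)\Big)\le C\mathrm e^{-T/2}$$

when $C_1$ is large.

By (17) and (19), $Y=\mathcal F^H[\xi]$ satisfies $\Vert Y-P\Vert\le\frac12$. Moreover, $Y\rho=\lim_je_j=0$. Therefore $Y\succeq\frac12P$, and (15) holds with $\zeta_0=0$. The result follows from (16). ∎

## Appendix C. Section IV Proofs

### A. Proof of Lemma 2

Choose the unit of length so that $R=1$. Then $L\le1/G$, and (6) gives $\Delta/\lambda\ge G^2$. The amplitude in (4) is independent of $\omega$ and has bounded derivatives in $s$. The phase is $\omega\theta(s)/c_0$, where

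$$\theta=\phi(x_i,s)-\phi(x_j,s)-\phi(x_k,s)+\phi(x_l,s).$$

Add and subtract $\phi(x_j+x_k-x_i,s)$. This splits $\theta$ into a first difference with step $\Delta u$ and a second difference with steps $\Delta r$ and $\Delta r'$. All points involved lie within $3L$ of the origin.

At the origin, $\nabla_x\phi=-v(s)$ and $\nabla_x^2\phi=Q(s)+Q_y$, where $Q_y$ is bounded and independent of $s$. Writing the differences as integrals of derivatives gives

$$\theta=-\Delta\,u\cdot\big(v(s)+O(L)\big)+\Delta^2\,r^T\big(Q(s)+Q_y+O(L)\big)r'. \tag{24}$$

The error bounds hold in every fixed $C^m[0,1]$ norm.

*(a)* Put $\Theta=\theta/(\Delta|u|)$. By (24), $\Theta=-v\cdot u/|u|+O(L+c_1)$. For small $c_1$ and large $G$, the two determinant conditions give

$$|\Theta|+|\dot\Theta|\ge c_2,\qquad|\dot\Theta|+|\ddot\Theta|\ge c_2,$$

with $c_2>0$ independent of $u$. Use a smooth cutoff in $\Theta(s)$ to split the integral into a part where $|\Theta|\le c_2/2$ and a part where $|\Theta|\ge c_2/4$.

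On the first part, $|\dot\Theta|\ge c_2/2$. The second bound in (8), at each fixed $\omega$, gives $C(\Delta|u|/\lambda)^{-3}$.

On the second part, integrate in $\omega$ first. This produces $\mathrm e^{\mathrm i\omega_c\theta/c_0}$ times the Fourier transform of $\chi_1$ at $B\theta/c_0$. That transform is a Schwartz function, so the resulting amplitude has $C^1$ norm at most $C(1+\Delta|u|/\ell)^{-2}$. Apply the first bound in (8) with $m=2$. Altogether we may take

$$\varepsilon(u)=C\Big(\frac{\lambda}{\Delta|u|}\Big)^{1/2}\Big(1+\frac{\Delta|u|}\ell\Big)^{-2}+C\Big(\frac\lambda{\Delta|u|}\Big)^3.$$

For every $t>0$, we have $\sum_{u\in\mathbb Z^2\setminus0}|u|^{-1/2}(1+t|u|)^{-2}\le Ct^{-3/2}$. Hence

$$\sum_{u\ne0}\varepsilon(u)\le C\frac{\lambda^{1/2}\ell^{3/2}}{\Delta^2}+C\frac{\lambda^3}{\Delta^3}\le CG^{-2}.$$

The estimate for $S_{li}$ is the same computation with $r=r'=0$.

*(b)* For unit vectors $\hat r,\hat r'$, the function $\hat r^TQ(s)\hat r'$ is analytic and nonconstant. At every $s$, some derivative of positive order is therefore nonzero. Compactness in $(\hat r,\hat r',s)$ gives $m_0\ge2$ with

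$$\sum_{j=1}^{m_0}\big|\partial_s^j\,\hat r^TQ(s)\hat r'\big|\ge c .$$

By (24), $\theta/(\Delta^2|r||r'|)$ satisfies the same bound with $c/2$ when $G$ is large. Apply (8) at each $\omega$ and average. ∎

### B. Proof of Lemma 3

First let $\mu=\mu_0$. We have $|a_k|^2=1+O(1/G)$. Lemma 2(a) then gives $\Vert S-I\Vert\le C/G$ by absolute row sums. The family $\{b_{ii}\}$ has Bessel bound at most $CN/G^2$.

It remains to treat

$$\mathcal U_-=\{a_i\bar a_j:i\ne j\},\qquad\mathcal U_+=\{a_ia_j\}.$$

The Bessel bound of a union is at most the sum of the Bessel bounds of its parts. Set

$$\delta=\frac1{2(m_0+1)}\le\frac16,\qquad J=\lfloor G^\delta\rfloor.$$

We will partition each family into at most $C(N/J)\log N$ classes, each with Bessel bound at most $C$.

*Step 1: the classes.* A pair $(i,j)$ has scale $\varrho\in\{1,2,4,\dots\}$ if $\varrho\le\max\{1,|i-j|\}<2\varrho$. There are at most $C\log N$ scales, all at most $2n$. Fix one.

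Define $D(m)=\varrho$ for $\mathcal U_-$ and $D(m)=\max\{\varrho,m\}$ for $\mathcal U_+$. Let $m$ be the least positive integer with

$$\beta\,mD(m)\ge G^{1/2}, \tag{25}$$

and write $D=D(m)$. The first condition in (6) says that $\beta n\ge G$. Hence $m\le1+nG^{-1/2}\le2nG^{-1/2}$, and $mJ\le n$ for large $G$.

Cut each row of the grid into blocks of $mJ$ consecutive pixels, the last possibly shorter. Split each block into residue classes modulo $m$. This gives at most $2N/J$ *clusters*. Each has at most $J$ pixels, with mutual distances between $m$ and $Jm$.

A *class* consists of all pairs $(i,j)$ of scale $\varrho$ whose first index lies in a given cluster.

*Step 2: Lemma 2 applies within a class.* The Gram entry between $(i,j)$ and $(i',j')$ is $K_{iji'j'}$ for $\mathcal U_-$ and $K_{ij'i'j}$ for $\mathcal U_+$. In the notation (5), $r'=i'-i$ in both cases, and

$$\begin{aligned}\mathcal U_-:&\quad r=j-i,&&u=i+j'-j-i',\\ \mathcal U_+:&\quad r=j'-i,&&u=i+j-i'-j'.\end{aligned}$$

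Thus $|r'|\le Jm$ and $|r|\le3JD$, so $\Delta|r||r'|/R\le3J^2mD\Delta/R$.

If $m=1$, this is at most $6J^2L/R\le6J^2/G$. If $m\ge2$, minimality in (25) gives $\beta mD\le4G^{1/2}$. The bound is then at most $12J^2G^{1/2}\lambda/\Delta\le12J^2G^{-3/2}$. In either case it is below $c_1$ for large $G$.

*Step 3: row sums.* Fix $(i,j)$. For each of the at most $J$ choices of $i'$, the map $j'\mapsto u$ is injective. By Lemma 2(a), the entries with $u\ne0$ contribute at most $CJG^{-2}$ in total.

For each $i'$, at most one entry has $u=0$. The choice $i'=i$ gives the diagonal entry, which is bounded. For $i'\ne i$ we have $|r'|\ge m$. We claim that $|r|\ge D/(4J)$, except for at most one $i'$.

- For $\mathcal U_-$, we have $|r|\ge\varrho=D$.
- For $\mathcal U_+$, the condition $u=0$ gives $r=j-i'$. If $\varrho\ge2Jm$, then $|r|\ge\varrho-Jm\ge D/2$. Otherwise $D\le2Jm$, and at most one pixel of the cluster is at distance less than $m/2$ from $j$.

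The exceptional entry is bounded. By Lemma 2(b) and (25), each of the others is at most

$$C\big(G^{1/2}/J\big)^{-1/m_0}\le C/J,$$

because $J^{m_0+1}\le G^{1/2}$.

Every absolute row sum of the Hermitian Gram matrix of a class is thus at most $C$. Summing over the classes proves regularity for $\mu_0$, with $\epsilon=CG^{-\delta}\log N$. The assumptions $(\log N)^C\le G\le n$ ensure that $1/N\le\epsilon\le1/6$.

*Step 4: uniform samples.* Rescale the band to unit length. In the second and fourth moments of $a$, the phase is linear in the rescaled frequency, with slope $O(L/\ell)$. Its derivatives in $s$ are $O(L/\lambda)$.

By Poisson summation, the quadrature error is a sum over $(p,p')\in\mathbb Z^2\setminus0$ of Fourier coefficients of the integrand at $(pM_1,p'M_2)$. The lower bounds on $M_1$ and $M_2$ make each of these integrals nonstationary in every variable with a nonzero index. By (8), each is at most $C\max\{|p|M_1,|p'|M_2\}^{-8}$.

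Since $M_1,M_2\ge n$, each moment changes by $O(N^{-4})$, as does the total mass. The matrices in Definition 3 have at most $N^2$ rows, so their norms change by $O(N^{-2})$. The system is $3\epsilon$-regular.

*Step 5: random samples.* The empirical matrix $S$ is a sum of independent positive semi-definite matrices of norm at most $2N/M$. The two empirical Gram matrices are such sums with terms of norm at most $CN^2/M$.

Apply (10) with $t=\epsilon$ to $S$, and with $t=1$ and $m_+=\epsilon N$ to the Gram matrices. The system is $3\epsilon$-regular except with probability

$$CN^2\exp(-c\epsilon^2M/N)\le CN^2\exp(-cG^{2/3}\log^2N)\le N^{-2}.$$

Enlarging the constant in $\epsilon$ completes the proof. ∎

### C. Proof of Theorem 4

Either hypothesis on $G$ implies that of Lemma 3. We may therefore apply Theorem 1 with $\epsilon=CG^{-\delta}\log N$, conditionally on the samples.

In case (a), $\kappa\sqrt\epsilon\log N\le G^{-\delta/4}$, and (2) gives the claim. In case (b), $\log(1/\epsilon)=\delta\log G-O(\log\log N)$, so (3) holds. The total failure probability is at most $4N^{-2}\le1/N$. ∎

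## Appendix D. Proof of Theorem 5

*(a)* Fix a pixel $k_0$ in the support, and put

$$\varphi=\frac{\omega}{c_0}\big[\phi(x_{k_0+\nu},s)-\phi(x_{k_0},s)\big],\qquad g=\frac{L_0\Delta|\nu|}{\lambda R}.$$

On the scene, $\Vert\nabla_x^2\phi\Vert\le C/R$. For every $k$ in the support, it follows that

$$|\phi(x_{k+\nu},s)-\phi(x_k,s)-\phi(x_{k_0+\nu},s)+\phi(x_{k_0},s)|\le CL_0\Delta|\nu|/R.$$

The moduli of $a_{k+\nu}$ and $a_k$ differ by at most $C\Delta|\nu|/R\le Cg$. Hence $|\mathrm e^{-\mathrm i\varphi}a_{k+\nu}-a_k|\le Cg$.

Let $f^\nu=a^H\rho^\nu$. For independent uniform phases and any coefficients $z_k$,

$$\mathbb E\Big|\sum_kz_k\rho_k\Big|^4\le2\Big(\sum_k|z_k|^2\sigma_k^2\Big)^2.$$

At each sample point, this gives $\Vert\mathrm e^{\mathrm i\varphi}f^\nu-f\Vert_4\le Cg$ and $\Vert f\Vert_4+\Vert f^\nu\Vert_4\le C$. Moreover,

$$\big||f^\nu|^2-|f|^2\big|\le|\mathrm e^{\mathrm i\varphi}f^\nu-f|\,(|f^\nu|+|f|).$$

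The Cauchy–Schwarz inequality and integration over $\mu$ prove (7).

*(b)* Let $\sigma$ be constant on columns $1,3,\dots,2\lfloor n/2\rfloor-1$ and zero elsewhere. Let $\nu$ shift by one column. Both $\rho$ and $\rho^\nu$ are speckled with $\kappa\le3$. Their intensity images have disjoint supports, so they are at $\ell^1$ distance $2$.

By (7) with $L_0=2L$ and Markov's inequality, the two data sets differ by at most $\eta$ with probability at least $3/4$. On that event, the noiseless data of $\rho$ are also permissible noisy data for $\rho^\nu$. Any estimate formed from them has error at least $1$ for one of the two images. One of the two scenes therefore has failure probability at least $3/8$. ∎
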